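\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diam}{diam}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Which Partially Informed Experts Can Be Screened?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A tester contracts with two risk neutral, maxmin experts and observes one of finitely many states. Each expert has a set of plausible odds. The tester names a closed family of sets she wants to attract, including all perfectly informed experts, and a closed family she wants to deter. We show that a contract under which informed experts are strictly truthful does this if and only if no set to be deterred lies inside a set to be attracted. The contract lets an expert certify what he knows through the way he randomizes his forecast. With three or more states, the result is false for experts who cannot randomize.
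\end{abstract}

\section{Introduction}
\noindent A principal, Alice, wants a forecast from experts whose knowledge she cannot observe. Few experts know the odds exactly, so she must decide what counts as knowing enough. She may care about accuracy on every event, about one event only, or about knowing which action she should take. This paper asks which of these standards a contract can enforce.

With one expert there are severe limits. Calibration can be achieved without any knowledge \cite{fv}, and Olszewski and Sandroni \cite{os} show that a contract attractive to informed experts is also attractive to a completely uninformed one. Babaioff, Blumrosen, Lambert and Reingold \cite{bblr} recover screening under non-convexity conditions, while Sandroni \cite{sandroni} gives up screening and makes uninformed experts harmless. A second expert makes comparative tests possible \cite{aw,fs}.

The closest work is that of Barreras and Riascos \cite{br}, whose model we use. They pay each of two experts a fee plus the difference between his Brier score and his rival's. An uncertainty averse expert fears that the rival knows the truth, and so accepts only if his plausible odds fit in a small Euclidean ball. This screens with one observation, but the meaning of `better informed' is fixed by the Brier score rather than chosen by Alice.

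A separate literature shows that a designer can gain by leaving a maxmin agent unsure of the rules; see Bose and Renou \cite{bose}, Di Tillio, Kos and Messner \cite{dkm}, and D\"utting, Feldman, Peretz and Samuelson \cite{dfps}. We borrow this idea, with the rival's forecast as the source of ambiguity. Another literature asks experts to report entire sets of probabilities, and finds impossibility results \cite{ssk} as well as randomized solutions \cite{scm}. Here an expert delivers one ordinary forecast, and honesty must be strictly optimal for an informed expert whatever his rival says.

We show that these restrictions cost Alice no screening power. An expert who can rule out more odds always values a contract at least as much, and for closed families of experts this is the only obstruction. More precisely, any continuous, monotone index of ignorance that vanishes for informed experts is, up to an arbitrarily small error, the amount an expert deducts from the fee of some truthful contract. Two further results show that a new kind of contract is needed. With three or more states the characterization fails if experts cannot randomize. Also, replacing the Brier score in \cite{br} by another continuous proper score does not suffice even for total variation, and we find the best resolution of such contracts up to a constant factor.

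\section{The Model}
There are $n\geq 2$ states, forming a set $S$, and $\Delta(S)$ is the simplex of odds, with Euclidean norm $\|\cdot\|$. A \emph{contract} is a continuous function $C:\Delta(S)\times\Delta(S)\times S\to\mathbb{R}$. An expert who forecasts $g$ while his rival forecasts $h$ is paid $C(g,h,s)$ in state $s$. Both experts are offered the same contract, so it is enough to describe one of them. Experts are risk neutral, and refusing pays $0$.\footnote{As in \cite{br}, an expert evaluates the contract on the premise that his rival delivers a forecast, and the two do not collude.} Writing $E^f$ for expectation under $f$, the contract is \emph{truthful} if
\[
E^fC(f,h,\cdot)>E^fC(g,h,\cdot)\qquad\text{for all $f$, all $h$ and all } g\neq f .
\]

The \emph{type} of an expert is the nonempty, closed, convex set $\Theta\subseteq\Delta(S)$ of odds he finds plausible. He is \emph{informed} if $\Theta$ is a singleton. The set $\K$ of types is compact in the Hausdorff metric. An expert may draw his forecast from a random generator $\xi\in\Delta(\Delta(S))$, and he applies the maxmin criterion \cite{gs}. The value of the contract to him is
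\[
V_C(\Theta)=\max_{\xi}\ \min_{f\in\Theta,\ h\in\Delta(S)}\int E^fC(g,h,\cdot)\,d\xi(g),
\]
and he accepts when $V_C(\Theta)>0$.\footnote{This is the acceptance rule of \cite{br}. Letting the rival randomize does not change the minimum. Neither does replacing a closed set by its convex hull, so convexity of types is no restriction for $V_C$. It is used in our statements about $V^*_C$.} Let $V_C^*(\Theta)\geq V_C(\Theta)$ be the same expression with the restriction $h=f$. This is the value to an expert who is sure that his rival is informed and honest.

\section{Main Result}
\begin{proposition}\label{p1}
Let $\A$ and $\R$ be closed subsets of $\K$, with every singleton in $\A$. There is a truthful contract that all types in $\A$ accept and all types in $\R$ reject if and only if no member of $\R$ is a subset of a member of $\A$. In that case the contract can be chosen with $V_C\leq V_C^*<0$ on $\R$.
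\end{proposition}

For instance, Alice can attract everyone who knows the probability of at least one of two given events to within an interval of length $0.1$, while deterring everyone whose intervals both have length at least $0.11$. She can also attract a large ball of odds and deter a tiny one, provided the tiny ball is not inside the large one.

Proposition \ref{p1} follows from a description of the possible values. An \emph{index of ignorance} is a continuous function $D:\K\to[0,\infty)$ that vanishes on singletons and satisfies $D(\Theta)\leq D(\Theta')$ whenever $\Theta\subseteq\Theta'$. Examples are the total variation or Hellinger diameter of $\Theta$, its volume, and the minimax regret over $\Theta$ in any finite decision problem. The contract of \cite{br} with fee $\varepsilon$ has value $\varepsilon-D$ for the index $D(\Theta)=\min_g\max_{f\in\Theta}\|f-g\|^2$. In general $V_C$ is Lipschitz and decreasing in $\Theta$. Hence, if a contract is worth $\varepsilon$ to every informed expert, $\varepsilon-V_C$ is an index of ignorance. Up to uniform approximation, every index occurs.

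\begin{proposition}\label{p2}
For every index of ignorance $D$, fee $\varepsilon\in\mathbb{R}$ and tolerance $\eta>0$, there is a truthful contract $C$ such that
\begin{enumerate}
\item[(i)] $\varepsilon-D(\Theta)\leq V_C(\Theta)\leq\varepsilon-D(\Theta)+\eta$ for every type $\Theta$;
\item[(ii)] $V_C^*(\Theta)\leq\varepsilon-D(\Theta)+\eta$ whenever $\diam\Theta\geq\eta$;
\item[(iii)] every forecast in the support of a generator attaining $V_C(\Theta)$ is within distance $H\diam\Theta$ of every $f\in\Theta$, where $H$ depends only on $n$.
\end{enumerate}
\end{proposition}

To see the idea, suppose an expert could state that the odds lie in a set $K$. Alice could hold him to this claim by exposing him to large bets that are favorable throughout $K$. If he finds some odds outside $K$ plausible, one of those bets scares him away. The difficulty is that he has only his forecast with which to make the claim, and he could also hedge by mixing several claims.

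We attach to each of finitely many claims a small perturbation of the uniform generator. The rival's forecast selects a proper scoring rule. Averaged over the generator attached to a claim, this rule becomes a bet appropriate to that claim. The rules are also built so that their expected payments, at suitable points of $\Theta$, add up to a constant that does not depend on the forecast. This rules out all hedging. Alice never observes the generator, and has no need to.

The perturbed generators only certify the lower bound in (i). By (iii), an optimizing expert delivers a forecast whose error is at most proportional to his own uncertainty, with a constant that is the same for all $D$ and $\eta$. Some randomization is nevertheless unavoidable.

\begin{proposition}\label{p3}
Let $n\geq3$, and suppose experts can use only deterministic forecasts. There are closed families $\A$ and $\R$, with every singleton in $\A$ and no member of $\R$ inside a member of $\A$, such that no truthful contract is accepted by all of $\A$ and rejected by all of $\R$.
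\end{proposition}

Randomization usually works against the principal. It is how uninformed experts succeed in \cite{fv,os}, and in the moral hazard model of \cite{dfps} it removes the gain from ambiguity. Here there are standards that Alice can enforce only because experts can randomize.

We next compare our contracts with the natural extension of \cite{br}. A \emph{score comparison} is a contract $C(g,h,s)=R(g,s)-R(h,s)+\varepsilon$, where $R$ is continuous and proper, meaning that $g=f$ maximizes $E^fR(g,\cdot)$. The \emph{width} of a type is its total variation diameter, $\max_{f,f'\in\Theta}\frac12\sum_s|f(s)-f'(s)|$. For $0<\delta<\rho\leq1$, a contract \emph{separates $\delta$ from $\rho$} if all types of width at most $\delta$ accept and all types of width at least $\rho$ reject. By Proposition \ref{p1}, some truthful contract always does so.

\begin{proposition}\label{p4}
Let $0<\delta<\rho\leq1$ and $\Lambda=\sqrt{\delta\ln(1+n\delta)}$. If $\rho\geq3\Lambda$, some score comparison separates $\delta$ from $\rho$. If $\rho\leq\Lambda/23$, none does.
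\end{proposition}

Thus, for fixed $\delta$ and enough states, a score comparison that attracts every type of width at most $\delta$ also attracts an expert who hesitates between two distributions with disjoint supports.

Score comparisons keep two advantages. They are simple, and Alice's total payment is constant. Our contracts make no such guarantee, and they can vary rapidly with the rival's forecast. Their payments are bounded, but we give no estimate of their size relative to the fee.

\section{Conclusion}
With finitely many states and two risk neutral, maxmin experts who can randomize, one observation is enough to enforce any continuous, monotone standard of knowledge that informed experts meet, up to an arbitrarily small margin. Requiring a single forecast and strict honesty from informed experts does not narrow the tester's choice of standard. How large the payments must be for a given standard remains open.

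\section{Appendix}
Label the states $0,1,\dots,d$, where $d=n-1$. Let $\F$ be the family of subsets of $\{1,\dots,d\}$ with one or two elements. A \emph{betting rule} is a function
\[
R(g,s)=a(s)+\sum_{F\in\F}\int_0^{g(F)}w_F(t)\,(\one_F(s)-t)\,dt,
\]
where $a\in\mathbb{R}^S$ and the \emph{stakes} $w_F$ are bounded, measurable and nonnegative. The expert buys a bet on $F$ at every price below $g(F)$. Each summand is the classical integral form of a binary proper score \cite{schervish}. Betting rules are continuous in $g$ and form a convex cone.

We use Hoffman's bound \cite{hoffman}: for every matrix $M$ there is a constant $H_0$ such that, whenever $P=\{x:Mx\leq b\}$ is nonempty, every point $x_0$ is within distance $H_0\|(Mx_0-b)_+\|_\infty$ of $P$.

\begin{lemma}\label{l1}
Let $C$ be a contract and $\kappa>0$. Suppose that, for every $h$, $C(\cdot,h,\cdot)$ is a betting rule with all stakes at least $\kappa$. Then $C$ is truthful and satisfies (iii) of Proposition \ref{p2}.
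\end{lemma}

\begin{proof}
If $g'(F)$ lies weakly between $g(F)$ and $f(F)$ for every $F\in\F$, then
\begin{align}
E^fC(g',h,\cdot)-E^fC(g,h,\cdot)&=\sum_F\int_{g(F)}^{g'(F)}w_F(t)(f(F)-t)\,dt\nonumber\\
&\geq\frac\kappa2\sum_F\big(g'(F)-g(F)\big)^2 .\label{gain}
\end{align}
The last sum is positive unless $g'=g$. Taking $g'=f$ shows that $C$ is truthful.

Fix $\Theta$ and $f_0\in\Theta$. Let $c_F(g)$ be the point of the interval $\{f(F):f\in\Theta\}$ nearest to $g(F)$. Let $P(g)$ be the set of $g'\in\Delta(S)$ such that $g'(F)$ lies weakly between $g(F)$ and $c_F(g)$ for all $F\in\F$. This polyhedron contains $g$. It is defined by a matrix that depends only on $n$ and a right-hand side that is continuous in $g$. The point $f_0$ violates each constraint by at most $\max_F|f_0(F)-c_F(g)|\leq\sqrt2\diam\Theta$. Hence the point $\pi(g)$ of $P(g)$ nearest to $f_0$ satisfies
\[
\|\pi(g)-f_0\|\leq H\diam\Theta,\qquad H=\sqrt2H_0 .
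\]
Hoffman's bound also shows that $P(g)$ is continuous in the Hausdorff metric, so $\pi$ is continuous.

Inequality \eqref{gain} applies with $g'=\pi(g)$ for all $f\in\Theta$ and all $h$, and its last line depends on neither. Composing a generator with $\pi$ therefore strictly raises its worst case payoff, unless $\pi(g)=g$ almost surely. So an optimal generator is supported within distance $H\diam\Theta$ of $f_0$, which was an arbitrary point of $\Theta$.
\end{proof}

\begin{lemma}\label{l2}
Let $J$ and $L$ be positive integers, and divide $[0,1]$ into $L$ closed \emph{cells} of equal length. There are generators $\xi_0,\xi_1,\dots,\xi_J$ such that the functions
\[
\psi_{jF}(t)=\xi_j\{g:g(F)>t\}-\xi_0\{g:g(F)>t\}\qquad(1\leq j\leq J,\ F\in\F)
\]
are continuous and, for every $F\in\F$ and every cell $T$,
\begin{enumerate}
\item[(a)] the restrictions of $\psi_{1F},\dots,\psi_{JF}$ to $T$ are nonzero and have disjoint supports;
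\item[(b)] $\int_T q(t)\psi_{jF}(t)\,dt=0$ for every $j$ and every polynomial $q$ of degree at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $x=(g(1),\dots,g(d))$, and write $x(F)=\sum_{s\in F}x_s$ for $x\in\mathbb{R}^d$. Let $\xi_0$ be uniform on the simplex. In each cell $T$ choose disjoint open intervals $T^1,\dots,T^J$.

Fix $F$, $T$ and $j$. On the interior of the simplex $x(F)$ takes every value in $(0,1)$. So there is a smooth, nonzero $\phi\geq0$ with compact support in the part of the interior where $x(F)\in T^j$. For each $F'\in\F$ choose $v_{F'}\in\mathbb{R}^d$ with $v_{F'}(F)=1$ and, if $F'\neq F$, with $v_{F'}(F')=0$. This is possible because distinct members of $\F$ give linearly independent forms. Put
\[
\sigma_{FTj}=\partial_{v_F}^3\prod_{F'\in\F}\partial_{v_{F'}}\,\phi ,
\]
a derivative of order $k=|\F|+3\geq4$. Its integral is zero. Taking the marginal under $x\mapsto x(F')$ turns $\partial_v$ into $v(F')\,d/dt$. The marginal of $\sigma_{FTj}$ is therefore zero if $F'\neq F$. If $F'=F$, it is $\bar\phi^{(k)}$, where the marginal $\bar\phi$ of $\phi$ is smooth, nonzero and compactly supported in $T^j$.

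Define $\xi_j$ by adding $c\sum_{F,T}\sigma_{FTj}$ to the density of $\xi_0$. For small $c>0$ this is a probability density. On $T$ we have $\psi_{jF}=-c\,\bar\phi^{(k-1)}$. This function is supported in $T^j$, and it is nonzero because $\bar\phi$ is not a polynomial. That proves (a). Integrating by parts three times proves (b).
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l3}
For every $\delta>0$ and $J\geq1$ there are generators $\xi_1,\dots,\xi_J$ with the following property. Let $I\geq2$, let $p_1,\dots,p_I\in\Delta(S)$ satisfy $\|p_1-p_2\|\geq\delta$, and let $b_{ij}\in\mathbb{R}^S$ satisfy $\sum_iE^{p_i}b_{ij}=0$ for each $j\leq J$. Then there are betting rules $R_1,\dots,R_I$ with
\[
\int R_i(g,\cdot)\,d\xi_j(g)=b_{ij}\ \text{ for all }i,j,
\qquad
\sum_iE^{p_i}R_i(g,\cdot)=0\ \text{ for all }g .
\]
\end{lemma}

\begin{proof}
Take the generators of Lemma \ref{l2} with $L\geq12d/\delta$.

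\emph{Reduction to one event.} Let $v=p_1-p_2$. Since its coordinates sum to zero, $\|v\|\leq2d\max_{s\geq1}|v(s)|$. After relabeling the states $1,\dots,d$, we may assume $|v(1)|\geq\delta/(2d)$. Let $F_1=\{1\}$. For $k=2,\dots,d$, let $F_k$ be one of $\{k\}$ and $\{1,k\}$, chosen so that $|v(F_k)|\geq\delta/(4d)$. As $\delta/(4d)\geq3/L$, for each $k\leq d$ some cell $T_k$ lies strictly between $p_1(F_k)$ and $p_2(F_k)$.

The functions $1,\one_{F_1},\dots,\one_{F_d}$ span $\mathbb{R}^S$. Hence $b_{ij}(s)=\sum_k\beta_{ijk}(\one_{F_k}(s))$ for some affine functions $\beta_{ijk}:\mathbb{R}\to\mathbb{R}$. The numbers $m_{jk}=\sum_i\beta_{ijk}(p_i(F_k))$ satisfy $\sum_km_{jk}=\sum_iE^{p_i}b_{ij}=0$. Subtracting $m_{jk}$ from $\beta_{1jk}$ thus leaves $b_{1j}$ unchanged, and we may assume that every $m_{jk}$ is zero.

Fix $k$ and drop it from the notation. Write $x_i=p_i(F)$ and $\psi_j=\psi_{jF}$, so that $\sum_i\beta_{ij}(x_i)=0$. We seek continuous functions $w_i\geq0$ on $T$ such that
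\begin{align}
\sum_iw_i(t)(x_i-t)&=0&&\text{for all }t\in T,\label{balance}\\
\int_Tw_i(t)\psi_j(t)(x-t)\,dt&=\beta_{ij}(x)&&\text{for all }i,j\text{ and all }x\in\mathbb{R}.\label{match}
\end{align}
This problem is symmetric in the indices $i$, so we may assume $x_1<t<x_2$ for $t\in T$.

\emph{A solution with stakes of either sign.} Let $r(t)=(t-x_1)/(x_2-t)$. The functions $1,t,r$ are linearly independent on every subinterval of $T$. By (a), the $3J$ functions $\psi_j,\ t\psi_j,\ r\psi_j$ are linearly independent on $T$. Their Gram matrix is invertible, so there is a continuous function with any prescribed integrals against them.

Condition \eqref{match} prescribes only the integrals against $\psi_j$ and $t\psi_j$. For $i\geq3$, let $u_i$ be any continuous solution of it. Given $u_1$, put
\[
u_2(t)=r(t)u_1(t)-\sum_{i\geq3}u_i(t)\frac{x_i-t}{x_2-t},
\]
so that the $u_i$ satisfy \eqref{balance}. Choose $u_1$ to satisfy \eqref{match}, and use its free integrals against the $r\psi_j$ to make $\int_Tu_2\psi_j$ equal to the slope of $\beta_{2j}$ for every $j$. For $i=2$, the two sides of \eqref{match} are now affine functions of $x$ with the same slope. They agree at $x_2$, because \eqref{balance} gives
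\[
\int_Tu_2(t)\psi_j(t)(x_2-t)\,dt=-\sum_{i\neq2}\beta_{ij}(x_i)=\beta_{2j}(x_2).
\]
So the $u_i$ satisfy both conditions.

\emph{Making the stakes nonnegative.} Let $y(t)=\sum_{i\geq3}(x_i-t)/(x_2-x_1)$ and
\[
z_1(t)=A(x_2-t)+y(t),\qquad z_2(t)=A(t-x_1)-y(t),\qquad z_i(t)=1\quad(i\geq3).
\]
For large $A$ these affine functions are strictly positive on $T$. Substitution shows that they satisfy \eqref{balance}. By (b), $\int_Tz_i(t)\psi_j(t)(x-t)\,dt=0$. Hence $w_i=u_i+A'z_i$ is as required when $A'$ is large.

\emph{The rules.} Restore the index $k$ and define
\[
R_i(g,s)=\sum_{k=1}^d\int_{T_k}w_{ik}(t)\,(\one_{F_k}(s)-t)\,\Big(\one\{g(F_k)>t\}-\xi_0\{g':g'(F_k)>t\}\Big)\,dt .
\]
This is a betting rule. Integrating against $\xi_j$ turns the last factor into $\psi_{jF_k}(t)$, so \eqref{match} gives $\sum_k\beta_{ijk}(\one_{F_k}(s))=b_{ij}(s)$. The last factor does not depend on $i$, so \eqref{balance} gives $\sum_iE^{p_i}R_i(g,\cdot)=0$.
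\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p1}}
\begin{proof}
The condition is necessary because $\Theta\subseteq K$ implies $V_C(\Theta)\geq V_C(K)$. For sufficiency we use Proposition \ref{p2}, which is proved next. Let
\[
D(\Theta)=\min_{K\in\A}\ \max_{f\in\Theta}\ \operatorname{dist}(f,K).
\]
The minimum is attained since $\A$ is compact. The function $D$ is Lipschitz and increasing, and it vanishes exactly when $\Theta$ lies inside a member of $\A$. Since $\A$ contains the singletons, $D(\Theta)\leq\diam\Theta$. Thus $D$ is an index of ignorance, and by compactness $D\geq\gamma$ on $\R$ for some $\gamma>0$.

Apply Proposition \ref{p2} with $\varepsilon=\eta=\gamma/3$. By (i), $V_C\geq\gamma/3$ on $\A$. Types in $\R$ have diameter at least $\gamma$, so (ii) gives $V_C^*\leq-\gamma/3$ on $\R$.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p2}}
\begin{proof}
Since a constant can be added to the contract, take $\varepsilon=0$. Let $\theta=\eta/5$. By uniform continuity, there is $\delta>0$ such that $D(\Theta)\leq\theta$ whenever $\diam\Theta\leq\delta$.

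\emph{The claims.} Given $\Theta$, let $K$ be its closed neighborhood in $\Delta(S)$ of a positive radius so small that $D(K)<D(\Theta)+\theta$. Every type $\Theta'$ close enough to $\Theta$ satisfies $\Theta'\subseteq K$ and $D(K)<D(\Theta')+\theta$. By compactness there are $K_1,\dots,K_J\in\K$ such that every type $\Theta$ satisfies
\begin{equation}\label{cover}
\Theta\subseteq K_j\quad\text{and}\quad D(K_j)\leq D(\Theta)+\theta\qquad\text{for some }j.
\end{equation}
Take $\xi_1,\dots,\xi_J$ from Lemma \ref{l3}. Call a betting rule $Q$ \emph{safe} if
\[
\int E^fQ(g,\cdot)\,d\xi_j(g)\geq-D(K_j)\qquad\text{for all }j\text{ and all }f\in K_j .
\]
The zero rule is safe, and so is any convex combination of safe rules.

\emph{Rules against one type.} Let $\diam\Theta\geq\delta$ and $I=J+2$. Choose $p_1,p_2\in\Theta$ with $\|p_1-p_2\|\geq\delta$. For each $j$ choose $p_{j+2}\in\Theta$, outside $K_j$ if possible.

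If $\Theta\subseteq K_j$, set $b_{ij}=0$ for all $i$. Otherwise, strictly separating $p_{j+2}$ from $K_j$ and rescaling gives $\ell\in\mathbb{R}^S$ with $E^f\ell\geq0$ for $f\in K_j$ and $E^{p_{j+2}}\ell=-I\,D(\Theta)$. In this case set $b_{j+2,j}=D(\Theta)+\ell$, and let $b_{ij}$ be the constant $D(\Theta)$ for the other $i$. In both cases
\[
\sum_iE^{p_i}b_{ij}=0,\qquad E^fb_{ij}\geq D(\Theta)-D(K_j)\quad\text{for }f\in K_j .
\]
The inequality uses monotonicity of $D$ in the first case and $D\geq0$ in the second. Let $R_i$ be the rules of Lemma \ref{l3}. The rules $Q_i=R_i-D(\Theta)$ are safe, and
\[
\frac1I\sum_iE^{p_i}Q_i(g,\cdot)=-D(\Theta)\qquad\text{for all }g .
\]

\emph{Rules against all types.} The $Q_i$ are bounded and $D$ is continuous. So every type $\Theta'$ close enough to $\Theta$ contains points $p_i'$ with $\frac1I\sum_iE^{p'_i}Q_i(g,\cdot)\leq-D(\Theta')+\theta$ for all $g$. Finitely many such neighborhoods cover the compact set of types with diameter at least $\delta$. Collect their rules, and add the zero rule to deal with the remaining types. We obtain safe rules $Q^1,\dots,Q^m$ such that, for every type $\Theta$ and every generator $\xi$,
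\begin{equation}\label{catch}
\int E^pQ^l(g,\cdot)\,d\xi(g)\leq-D(\Theta)+\theta\qquad\text{for some }l\leq m\text{ and some }p\in\Theta .
\end{equation}

\emph{The contract.} Choose $0<\tau\leq\min\{1,\eta/2\}$ with $\tau\|Q^l(g,\cdot)\|\leq\theta$ for all $l$ and $g$. Let $\omega$ be a continuous map of period one from $\mathbb{R}$ to the probability vectors on $\{1,\dots,m\}$ that passes through every vertex. Let $B$ be the betting rule with $a=0$ and all stakes equal to $\theta/|\F|$, so that $|B|\leq\theta$. Define
\[
C(g,h,s)=\sum_{l=1}^m\omega_l\!\left(\frac{4\|h\|^2}{\tau^2}\right)Q^l(g,s)+B(g,s)+2\theta .
\]
By Lemma \ref{l1}, $C$ is truthful and satisfies (iii). Its last two terms add up to a number in $[\theta,3\theta]$.

Say that $h$ \emph{selects} $Q^l$ if it gives $Q^l$ weight one. On a segment of length $\tau$, the average of $\|h\|^2$ at the endpoints exceeds its value at the midpoint by $\tau^2/4$. The argument of $\omega$ therefore runs through a full period. So every such segment contains, for each $l$, a forecast that selects $Q^l$.

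A type $\Theta$ who uses $\xi_j$, with $j$ as in \eqref{cover}, obtains at least $-D(K_j)+\theta\geq-D(\Theta)$, because the rules are safe. Against an arbitrary generator, take $l$ and $p$ from \eqref{catch} and a rival forecast that selects $Q^l$. The expected payment under $p$ is at most $-D(\Theta)+4\theta$. This proves (i).

Finally let $\diam\Theta\geq\eta$, fix a generator, and take $l$ and $p$ from \eqref{catch}. Some point of $\Theta$ is at distance at least $\eta/2$ from $p$. By convexity, $\Theta$ contains a segment of length $\tau$ starting at $p$, and some $f$ on this segment selects $Q^l$. Replacing $p$ by $f$ changes the left side of \eqref{catch} by at most $\theta$. When the true odds and the rival's forecast both equal $f$, the expected payment is at most $-D(\Theta)+5\theta$. This proves (ii).
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p3}}
\begin{proof}
Let $\Theta_1=\{f:f(0)=1/2\}$, and let $Y$ be its relative boundary. Let $p$ be the point mass on state $0$, let $p'$ be uniform on the other states, and let $\Theta_2=[p,p']$. Let $\A$ consist of $\Theta_1$, $\Theta_2$ and the singletons. Let $\R$ consist of the segments $[p,y]$ and $[p',y]$ for $y\in Y$. Both families are closed. Since $p,p'\notin\Theta_1$ and $Y\cap\Theta_2=\emptyset$, no member of $\R$ lies inside a member of $\A$.

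Fix a truthful contract, and call $g$ \emph{good for} $f$ if $\min_hE^fC(g,h,\cdot)>0$. In that case every $g'=(1-t)f+tg$ with $0\leq t<1$ is also good for $f$. Indeed, fix $h$ and let $u=C(g',h,\cdot)-C(g,h,\cdot)$. Truthfulness gives $E^{g'}u\geq0\geq E^gu$, and so $(1-t)E^fu=E^{g'}u-tE^gu\geq0$.

Suppose $\Theta_1$ and $\Theta_2$ accept, using deterministic forecasts $g_1$ and $g_2$. Every point of $Z=\bigcup_{y\in Y}[y,g_1]$ is good for some $y\in Y$. Every point of the path $[p,g_2]\cup[g_2,p']$ is good for $p$ or for $p'$. If the path meets $Z$, some forecast is good for both endpoints of a segment in $\R$, and by linearity that type accepts. It remains to show that they meet.

If $g_1\in\Theta_1$, then $Z=\Theta_1$, which separates $p$ from $p'$. Otherwise, let $P$ be the pyramid with base $\Theta_1$ and apex $g_1$. Its boundary in the affine hull of $\Delta(S)$ is $\Theta_1\cup Z$. Let $W$ be the closed part of $\Delta(S)$ on the side of $\Theta_1$ opposite to $g_1$, and consider the closed set $U=W\cup P$. A point of $U\setminus Z$ lies in $W\setminus\Theta_1$, in the interior of $P$, or in $\Theta_1\setminus Y$. In each case it is interior to $U$ relative to $\Delta(S)$. Hence a path in $\Delta(S)$ that starts in $U$ and avoids $Z$ stays in $U$. One of $p,p'$ belongs to $W$. The other is outside $W$ and on the boundary of $\Delta(S)$, so it is either in $Z$ or outside $U$. The path therefore meets $Z$.
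\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p4}}
\begin{proof}
For a score comparison, $G(f)=E^fR(f,\cdot)=\max_gE^fR(g,\cdot)$ is continuous and convex, and the worst rival forecasts $h=f$. The minimax theorem for continuous games on compact sets gives
\begin{equation}\label{gap}
V_C(\Theta)=\varepsilon-\max_{\mu\in\Delta(\Theta)}\Big(\int G\,d\mu-G(\bar\mu)\Big),
\end{equation}
where $\bar\mu$ is the mean of $\mu$. The \emph{gap} of a segment $[f,f']$ is $\frac12G(f)+\frac12G(f')-G(\frac{f+f'}2)$. For a segment, the maximum in \eqref{gap} lies between the gap and twice the gap. This is because the chord minus $G$ is concave and nonnegative, and so never exceeds twice its value at the midpoint. Also, for each integer $N\geq1$, the gap of a segment is a sum of $N^2$ gaps of subsegments that are $N$ times shorter. This follows from the identity, valid for any function $\varphi$ on the integers,
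\[
\varphi(N)-2\varphi(0)+\varphi(-N)=\sum_{|i|<N}(N-|i|)\big(\varphi(i+1)-2\varphi(i)+\varphi(i-1)\big).
\]

\emph{Existence.} Take $G(f)=\sum_s(f(s)+\frac1n)\ln(f(s)+\frac1n)$ and the proper score $R(g,s)=G(g)+\langle\nabla G(g),\one_{\{s\}}-g\rangle$. If $f$ and $g$ belong to a type of width at most $\delta$, then
\[
G(f)-E^fR(g,\cdot)\leq\langle\nabla G(f)-\nabla G(g),f-g\rangle\leq\sum_s|f(s)-g(s)|\ln(1+n\delta)\leq2\Lambda^2 .
\]
By the Cauchy--Schwarz inequality, the second derivative of $G$ in direction $v$ is
\[
\sum_s\frac{v(s)^2}{f(s)+1/n}\geq\frac12\Big(\sum_s|v(s)|\Big)^2 .
\]
So a segment of width at least $\rho\geq3\Lambda$ has gap at least $\rho^2/4\geq9\Lambda^2/4$. Any fee strictly between $2\Lambda^2$ and $9\Lambda^2/4$ separates $\delta$ from $\rho$.

\emph{Impossibility.}\footnote{Comparing the growth of a convex function along two martingales is a standard device in the study of uniform convexity; see Pisier \cite{pisier}.} Suppose a score comparison separates $\delta$ from $\rho$. Then $\varepsilon>0$, segments of width at most $\delta$ have gap at most $\varepsilon$, and segments of width at least $\rho$ have gap at least $\varepsilon/2$. Let $G_k$ be the average of $G$ over the uniform distributions on $k$-element subsets of $S$.

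The uniform distribution on $2k$ states is the midpoint of the uniform distributions on two complementary halves, and these span a segment of width one. Taking $N=\lfloor1/\rho\rfloor\geq1/(2\rho)$ and averaging gives
\begin{equation}\label{lower}
G_k-G_{2k}\geq\frac{\varepsilon}{8\rho^2}\qquad(2k\leq n).
\end{equation}

Now let $bk\leq n$. Choose $k$ disjoint blocks of $b$ states uniformly at random, and start from the uniform distribution on their union. One block at a time, move all the mass of the block to a uniformly chosen member. The process ends at the uniform distribution on a uniformly random $k$-element set. Each step preserves the mean, and its possible outcomes span a type of width at most $1/k$. If $k\geq1/\delta$, that type accepts, so by \eqref{gap} each step raises the expectation of $G$ by at most $\varepsilon$. If $b=2$ and $k\leq1/\delta$, each step raises it by the gap of a segment, and we take $N=\lceil1/(k\delta)\rceil\leq2/(k\delta)$. Therefore
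\begin{equation}\label{upper}
G_k-G_{bk}\leq k\varepsilon\quad\text{if }k\geq1/\delta,\qquad\quad
G_k-G_{2k}\leq\frac{4\varepsilon}{k\delta^2}\quad\text{if }k\leq1/\delta .
\end{equation}

If $n\delta\leq8$, let $k=\min\{\lfloor n/2\rfloor,\lfloor1/\delta\rfloor\}\geq n/16$. Then \eqref{lower} and \eqref{upper} give
\[
\rho^2\geq k\delta^2/32\geq n\delta^2/512\geq\Lambda^2/512 .
\]
If $n\delta>8$, let $k=\lceil1/\delta\rceil\leq2/\delta$ and $b=2^l$, where
\[
l=\lfloor\log_2(n/k)\rfloor\geq\log_2(n\delta)-2\geq\tfrac13\ln(1+n\delta).
\]
Adding \eqref{lower} over $k,2k,\dots,2^{l-1}k$ and comparing with \eqref{upper} gives $\rho^2\geq l/(8k)\geq\Lambda^2/48$. In both cases $\rho>\Lambda/23$.
\end{proof}

\end{document}
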